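# Iterative Polynomial Chaos for Discontinuous Inverse Problems: a Sharp Threshold for Staircases and a Two-Moment Variant with Exponential Accuracy for Semialgebraic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative generalized Polynomial Chaos (i-gPC) repeatedly projects a forward model onto polynomials in its own current approximation. It was proposed as a way to recover fast convergence in the presence of shocks. We study how accurate such iterations can become, assuming exact integration throughout.

For the original method we consider a monotone staircase in one uniformly distributed parameter, at large degree $Q$. If all ratios of adjacent jumps are below $5.587\ldots$, any fixed number $m$ of steps gives squared error $O(Q^{-m})$. If one ratio is above this value, the squared error remains of order $Q^{-1}$ however long one iterates. For a single jump the iteration converges geometrically, with ratio asymptotic to $\mathrm{Si}(\pi)/Q$.

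We then analyze a variant that keeps the parameter among the regressors and propagates both the output and its square. For a prior with bounded density on a cube of any dimension, its limiting error at degree $n$ is $O(e^{-cn})$ for every bounded semialgebraic model. It is $O(e^{-c\sqrt n})$ for entropy solutions of one-dimensional convex scalar conservation laws with analytic flux and piecewise analytic data. With Gaussian noise, the Kullback-Leibler error of the posterior obeys the same bounds. Our general bound on the number of steps is quasi-polynomial in the inverse accuracy.

**AMS subject classifications:** 41A10, 41A25, 62F15, 65D15, 35L65

**Key words:** Bayesian inverse problems, iterative Polynomial Chaos, Gibbs phenomenon, spectral accuracy, conservation laws.

## 1 Introduction

Sampling a Bayesian posterior requires many evaluations of the forward model, so the model is often replaced by a generalized Polynomial Chaos (gPC) expansion. Marzouk and Xiu [17] showed that $L^2$ convergence of the surrogate implies Kullback-Leibler convergence of the posterior. For analytic models the convergence is exponential in the degree. For hyperbolic conservation laws, however, an observation jumps whenever a shock crosses the sensor, and the squared error of gPC decays only like the inverse of the degree.

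One remedy is to partition the parameter domain [24]. Poëtte and Lucor [20] proposed another, i-gPC, which needs no partition and no detection of shocks. The gPC approximation is treated as a new random variable, the model is expanded in polynomials of that variable, and the operation is repeated. Birolleau, Poëtte and Lucor [2] used i-gPC for Bayesian inference and reported large gains for advection, Burgers and Euler problems. The known theory says that the error does not increase [20], and gives conditions for a gain under numerical quadrature [19]. To our knowledge, it does not say how small the error becomes.

The question left open by [2] is thus whether iterated projections can restore spectral accuracy in the presence of shocks. We answer it in two parts, for exact integration.

* **The original iteration has a sharp threshold** (Theorem 5.1). For monotone staircases in one uniform parameter, it is spectrally accurate when the ratios of adjacent jumps are below $1/(G-1)$, where $G=1.17898\ldots$ is the Gibbs constant. It gains no order over gPC when one ratio is larger. For the single step of [2] and large degree, we prove geometric convergence and identify the ratio asymptotically.
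* **A two-moment variant has no such obstruction** (Theorem 4.1). For priors with bounded density on a cube, its limiting error is exponentially small in the degree for all bounded semialgebraic models. It is root-exponentially small for a class of piecewise analytic models that allows shock formation and interaction. For the uniform prior and any bounded model, the limiting error is at most a constant times the error of best uniform *rational* approximation of comparable degree.

The second result bounds the size of each least-squares problem and the level at which the iteration can stagnate. It does not prove a low total cost. Our general bound for accuracy $\epsilon$ is $\exp(C\log^2(1/\epsilon))$ steps, which we improve to $O(\epsilon^{-3})$ for a single analytic shock surface.

Several lines of work are related. Marx et al. [16] recover discontinuous functions from moments with the Christoffel-Darboux kernel and prove algebraic rates. Henrion, Korda and Lasserre [11] represent certain piecewise polynomial and algebraic functions exactly as the argmin of a polynomial, computed by semidefinite programming. Specially constructed composite polynomials approximate cusps at an exponential rate [26]. These results concern other approximants and do not control the iterates of a least-squares procedure.

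In learning theory, the fixed-point equations of our variant are a form of low-degree multicalibration [10] for two moments [12]. Globus-Harris et al. [9] showed that multicalibration implies accuracy under a weak learning assumption on subsets of the domain. Our contribution in that language is a rate in the degree for discontinuous targets. We use the rational sign approximations of Newman [18] and of Beigel, Reingold and Spielman [1]. The new step is to remove their small denominators by testing against a high power of the predicted variance.

Section 2 recalls the inverse problem and Section 3 defines the two iterations. Section 4 proves the convergence theorem for the two-moment iteration. Section 5 treats the original iteration on step functions and then turns to conservation laws.

## 2 Statistical inverse problems

Let $\mu$ be a prior with bounded density on $\Theta=[-1,1]^d$. We write $\mathbb E$ for integration against $\mu$ and $\|\cdot\|$ for the $L^2(\mu)$ norm. The data are
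$$\mathsf d_i=u_i(\theta)+\varepsilon_i,\qquad i=1,\dots,N,$$
with independent errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The posterior is
$$d\pi\propto\exp\Big(-\frac1{2\sigma^2}\sum_i(\mathsf d_i-u_i)^2\Big)\,d\mu .$$
Replacing each $u_i$ by a surrogate $\tilde u_i$ gives $\tilde\pi$.

**Lemma 2.1.** *If $|u_i|,|\tilde u_i|\le A$, then*
$$D_{\rm KL}(\pi\|\tilde\pi)\le C\sum_{i=1}^N\|u_i-\tilde u_i\|^2,\tag{2.1}$$
*where $C$ depends only on $A$, $N$, $\sigma$ and the data.*

This quadratic bound is known [2, 25]. We include a proof because the argument in [2] uses a pointwise bound on densities (its Corollary 4.1) that does not follow from Pinsker's inequality.

*Proof.* Let $\Delta$ be the surrogate log-likelihood minus the exact one. Then $\Delta$ and $d\pi/d\mu$ are bounded, and $|\Delta|\le C\sum_i|u_i-\tilde u_i|$. Hence
$$D_{\rm KL}(\pi\|\tilde\pi)=\log\int e^\Delta d\pi-\int\Delta\,d\pi\le\int(e^\Delta-1-\Delta)\,d\pi\le C\|\Delta\|^2.\qquad\blacksquare$$

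It is therefore enough to approximate one observable $Y=u(\theta)$ at a time.

## 3 Iterative spectral representations of the forward model

### 3.1 Iterative generalized Polynomial Chaos

Fix a degree $Q$ and put $X_0=\theta$. The method of [2, 20] is
$$X_{m+1}=\text{the }L^2(\mu)\text{ projection of }Y\text{ onto polynomials of degree}\le Q\text{ in }X_m.\tag{3.1}$$
Thus $X_1$ is the gPC approximation. All later iterates are functions of $X_1$, so parameter values that $X_1$ confuses are never separated again.

### 3.2 The two-moment iteration

Rescale $u$ so that $|u|\le1$. Then $\mathbf Y=(Y,Y^2)$ takes values in the convex set
$$\mathcal K=\{(z,s):z^2\le s\le1\}.$$
Let $T$ be the nearest-point projection of $\mathbb R^2$ onto $\mathcal K$. For $n,k\ge1$, let $\mathcal P_{n,k}$ be the space of polynomials in $(\theta,z,s)$ of total degree at most $n$ in $\theta$ and at most $k$ in $(z,s)$.

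Given $\mathbf Z_m=(Z_m,S_m):\Theta\to\mathcal K$, let $\Pi_m$ be the orthogonal projection onto $\{q(\theta,\mathbf Z_m):q\in\mathcal P_{n,k}\}$. Define
$$\boxed{\mathbf Z_{m+1}=T\big(\Pi_mY,\ \Pi_mY^2\big).}\tag{3.2}$$
The initial state is any measurable map into $\mathcal K$. If it is constant, $\Pi_0$ is the gPC projection. The surrogate is $Z_m$, and $V_m=S_m-Z_m^2\in[0,1]$ acts as a predicted variance. Like (3.1), the scheme is non-intrusive and uses no information about the location of discontinuities.

Put
$$e_m=\|\mathbf Y-\mathbf Z_m\|^2,\qquad \eta_m=\|\Pi_m(\mathbf Y-\mathbf Z_m)\|.$$
We omit the index $m$ when it is fixed.

**Lemma 3.1.** *We have $e_0\le5$ and*
$$e_{m+1}\le e_m-\eta_m^2.\tag{3.3}$$
*For $\mathbf q=(q_1,q_2)\in\mathcal P_{n,k}^2$, evaluated at $(\theta,\mathbf Z)$,*
$$\big|\mathbb E[(Y-Z)q_1+(Y^2-S)q_2]\big|\le\eta\|\mathbf q\|.\tag{3.4}$$
*Moreover,*
$$\big|\|Y-Z\|^2-\mathbb EV\big|\le3\eta,\qquad e\le11\min\{\|Y-Z\|^2,\mathbb EV\}+27\eta.\tag{3.5}$$

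*Proof.* The set $\mathcal K$ lies in a $2\times1$ rectangle, so $e_0\le 5$. Since $\Pi_m\mathbf Z_m=\mathbf Z_m$, Pythagoras gives $\|\mathbf Y-\Pi_m\mathbf Y\|^2=e_m-\eta_m^2$. The map $T$ is 1-Lipschitz and fixes $\mathbf Y$, which proves (3.3). Inequality (3.4) is Cauchy-Schwarz.

The first part of (3.5) follows from (3.4) and the identity
$$V=(Y-Z)^2+2Z(Y-Z)-(Y^2-S).\tag{3.6}$$
Finally, $Y^2-S=(Y-Z)(Y+Z)-V$ gives $e\le9\|Y-Z\|^2+2\mathbb EV$, and the second part follows. ∎

## 4 Convergence of the surrogate and of the posterior

A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. It need not be continuous.

We write $u\in\mathcal A$ if every point of $\Theta$ has an open neighborhood $U\subset\mathbb R^d$ such that $u=\Psi\circ a$ on $U\cap\Theta$, where $a$ is a vector of real analytic functions on $U$ and $\Psi$ is semialgebraic. This class allows jumps, kinks and algebraic branch points along intersecting analytic surfaces.

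Finally, let $\rho_n(u)=\inf\|u-p/r\|_{L^\infty(\Theta)}$, the infimum being over polynomials $p,r$ of degree at most $n$ with $r>0$ on $\Theta$.

**Theorem 4.1.** *Let $u$ be measurable with $|u|\le1$, and let $\mathbf Z_m$ follow (3.2) from any initial state. The following bounds hold for $n,k,m\ge1$, with constants $C,c>0$ depending only on $u$ and $\mu$.*

*(i) If $u$ is semialgebraic, then*
$$\boxed{\|u-Z_m\|^2\le C\big(e^{-cn}+e^{-ck}+e^{-c\sqrt{\log m}}\big).}$$

*(ii) If $u\in\mathcal A$, then*
$$\boxed{\|u-Z_m\|^2\le C\big(e^{-c\sqrt n}+e^{-ck}+e^{-c\sqrt{\log m}}\big).}$$

*(iii) Suppose that $u=a_\pm$ on $\{\pm g>0\}$, where $a_+>a_-$ and $g$ are analytic near $\Theta$, and $\nabla g\ne0$ on $\{g=0\}$. Then, already for $k=1$,*
$$\|u-Z_m\|^2\le C\big(e^{-cn}+m^{-1/3}\big).$$

*(iv) If $\mu$ is uniform and $k\ge4n$, then*
$$\limsup_{m\to\infty}\|u-Z_m\|\le2d^{1/4}\rho_n(u).$$

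By Lemma 2.1, these bounds transfer to the posterior.

**Corollary 4.1.** *Apply (3.2) with $k=n$ to each of finitely many bounded observables, and let $\tilde\pi_m$ be the resulting posterior. Then $\limsup_mD_{\rm KL}(\pi\|\tilde\pi_m)$ is $O(e^{-cn})$ if all the observables are semialgebraic, and $O(e^{-c\sqrt n})$ if they all belong to $\mathcal A$.*

### 4.1 Preliminary results

We use three standard facts.

**(F1)** If $g\not\equiv0$ is analytic near a closed ball or cube $B$, there are $C,\beta>0$ such that $\operatorname{vol}\{\theta\in B:|g|\le t\}\le Ct^\beta$ for all $t>0$. This follows from Weierstrass preparation. One can take $\beta=1$ if $\nabla g\neq0$ on $\{g=0\}$.

**(F2)** A function analytic near $\Theta$ is uniformly within $Ce^{-cn}$ of a polynomial of degree $n$.

**(F3)** If $\mu$ is uniform, $\deg r\le n$ and $\max_\Theta|r|=1$, then $\mu(|r|\le t^n)\le4dt$. This is the Remez inequality of Brudnyi and Ganzburg [5].

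We also need the following form of the construction in [1, 18].

**Lemma 4.1.** *Let $\tau\in(0,1)$ and $\alpha\in(0,\frac12]$. There is a polynomial $\psi\ge0$ of degree at most $C_\tau\log(1/\alpha)$ such that*
$$\psi(-x)\le\tau\psi(x)\ \text{ on }[\alpha,1],\qquad e^{-C_\tau\log^2(1/\alpha)}\le\psi(x)+\psi(-x)\le1\ \text{ on }[-1,1].$$

*Proof.* Take $\ell=\lceil\log_2(1/\alpha)\rceil$ and an integer $b$ with $9^{-b}\le\tau$. Put $\psi_0(x)=\prod_{l=0}^{\ell}(x+2^{-l})^{2b}$. For $x\in[\alpha,1]$, all the ratios $|x-2^{-l}|/(x+2^{-l})$ are at most $1$, and one is at most $1/3$. This gives the first inequality. On $[-1,1]$,
$$2^{-b\ell(\ell+1)}\le\psi_0(x)+\psi_0(-x)\le2\cdot4^{b(\ell+1)}.$$
Divide $\psi_0$ by the last constant. ∎

### 4.2 Proof of Theorem 4.1

Inequality (3.4) only accepts polynomial test functions. A rational test function can be used after multiplication by its denominator $r$, but the resulting estimate carries the weight $r$, which may be very small. The next lemma gives that estimate for a high power $W^j$ of the weighted variance. After taking $j$-th roots, only $r^{1/j}$ is lost.

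**Lemma 4.2.** *Let $g(\theta)$, $p(\theta,z)$ and $r(\theta,z)$ be polynomials with $|g|\le1$, $|p|\le A$ and $0<r\le1$ on $\Theta\times[-1,1]$. Let $\epsilon\geq 0$, and suppose that for almost every $\theta$ and all $|z|\le1$,*
$$g^2\Big[(u-z)^2-(u-z)\frac pr\Big]\le\epsilon.\tag{4.1}$$
*Let $j\ge1$ be an integer such that both components of*
$$\mathbf q=g^{2j}(s-z^2)^{j-1}\,(p+2zr,\ -r)$$
*belong to $\mathcal P_{n,k}$. Then $W=g^2V$ satisfies, at every step,*
$$\boxed{\mathbb E\big[r(\theta,Z)W^j\big]\le\epsilon^j+j(A+3)\eta.}\tag{4.2}$$

*Proof.* By (3.6) and (4.1),
$$r(W-\epsilon)\le g^2\big[(Y-Z)(p+2Zr)-(Y^2-S)r\big].$$
Multiply by $W^{j-1}\in[0,1]$ and apply (3.4). Since $|\mathbf q|\le A+3$, we obtain
$$\mathbb E[rW^{j-1}(W-\epsilon)]\le(A+3)\eta.$$
Convexity gives $W^j-\epsilon^j\le jW^{j-1}(W-\epsilon)$, and (4.2) follows. ∎

To satisfy (4.1), it suffices to approximate $\operatorname{sign}(u-z)$ with a *fixed* accuracy outside a small set. For this reason a degree in $z$ that is logarithmic in the resolution is enough.

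**Lemma 4.3.** *Let $u\in\mathcal A$, $|u|\le1$ and $\theta_0\in\Theta$. There are a neighborhood $B$ of $\theta_0$ and constants $C,c>0$ with the following property. For all small $\delta>0$, with $L=\log(1/\delta)$, there are polynomials $g,p,r$ such that*

1. *$|g|\le1$, $|p|\le4$ and $e^{-CL^2}\le r\le1$ on $\Theta\times[-1,1]$;*
2. *(4.1) holds with $\epsilon=C\delta$;*
3. *$\mu\big(B\cap\{g^2<\delta^{1/4}/16\}\big)\le C\delta^c$;*
4. *$\deg g\le CL$, and $p,r$ have degree at most $CL^2$ in $\theta$ and $CL$ in $z$.*

*If $u$ is semialgebraic, one can take $B=\Theta$, $\deg g\le C$, and $p,r$ of total degree at most $CL$.*

*Proof.* **Step 1: a description of the subgraph.** Write $u=\Psi\circ a$ near $\theta_0$. Membership in the subgraph of $\Psi$ is determined by the signs of finitely many polynomials [3]. Substitute $a(\theta)$ into them, and discard those that become identically zero.

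We obtain functions $f_1,\dots,f_I$, polynomial in $z$ with coefficients analytic near $\theta_0$, and a map $\Phi:\{\pm1\}^I\to\{\pm1\}$, such that
$$\operatorname{sign}(u(\theta)-z)=\Phi\big(\operatorname{sign}f_1(\theta,z),\dots,\operatorname{sign}f_I(\theta,z)\big)\tag{4.3}$$
whenever $\theta\in\Theta$ is near $\theta_0$, $z\ne u(\theta)$, and no $f_i$ vanishes.

Let $B\subset B'$ be the closed balls of radii $\varrho$ and $2\varrho$ about $\theta_0$. Choose $\varrho$ so small that (4.3) holds on $B'\cap\Theta$ and the Taylor series of all the coefficients converge geometrically on $B'$. Let $g_i\not\equiv0$ be the leading coefficient of $f_i$ in $z$, and scale $f_i$ so that $|g_i|\le\frac12$ on $B'$. Put
$$g_0=\prod_ig_i,\qquad D=\sum_i\deg_zf_i,\qquad M=8(D+1).$$

**Step 2: polynomial approximation.** Truncating Taylor series at degree $O(L)$ gives polynomials $\tilde f_i$ and $\tilde g_0$ with
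$$|\tilde f_i-f_i|\le\tfrac12\delta^{D+1},\qquad|\tilde g_0-g_0|\le\delta\qquad\text{on }B'\times[-2,2].$$
By Cauchy's estimates, they are bounded on $\Theta\times[-2,2]$ by some $\Lambda=\delta^{-C}$.

We also take a polynomial $\phi$ of degree $O(L)$ with $0\le\phi\le1$ on $\Theta$, $\phi\ge\frac12$ on $B\cap\Theta$, and $\phi\le\delta/\Lambda$ on $\Theta\setminus B'$. By Hoeffding's inequality, one such polynomial is
$$\phi(\theta)=\Pr\Big[\mathrm{Bin}\Big(\ell,\frac{|\theta-\theta_0|^2}{4d}\Big)\le\frac{\ell\varrho^2}{2d}\Big],$$
where $\ell=\lceil C'L\rceil$ and $C'$ is large.

Set $g=\phi\tilde g_0$. Then $|g|\le1$ on $\Theta$, and property 3 follows from (F1), applied to $\{|g_0|\le\delta^{1/8}\}$. Moreover,
$$|g|\le2\delta\quad\text{on }\Theta\setminus\Omega,\qquad\text{where }\Omega=\{\theta\in B'\cap\Theta:|g_0|\ge\delta\}.\tag{4.4}$$

If $u$ is semialgebraic, the $f_i$ are polynomials and (4.3) holds on all of $\Theta$. In that case take $B=B'=\Theta$, $\tilde f_i=f_i$ and $g=g_0$.

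**Step 3: a rational approximation of the sign.** Take $\psi$ from Lemma 4.1 with $\tau=1/(8I)$ and $\alpha=\delta^{D+1}/(2\Lambda)$. For $l=1,\dots,M$, put $z_l=z+2l\delta$ and $x_{il}=\tilde f_i(\theta,z_l)/\Lambda$. Define
$$H(\theta,z)=\frac1M\sum_{l=1}^M\ \sum_{\sigma\in\{\pm1\}^I}\Phi(\sigma)\prod_{i=1}^I\frac{\psi(\sigma_ix_{il})}{\psi(x_{il})+\psi(-x_{il})},$$
$$r=\prod_{i,l}\big(\psi(x_{il})+\psi(-x_{il})\big),\qquad p=4rH.$$
The number $H$ is the mean of $\Phi(\sigma)$ under a probability distribution on pairs $(l,\sigma)$, so $|H|\le1$. Properties 1 and 4, and the smaller degrees in the semialgebraic case, now follow from Lemma 4.1.

**Step 4: proof of (4.1).** Let $\theta\in\Omega$ and $|u(\theta)-z|>2M\delta$. The polynomials $f_i(\theta,\cdot)$ have $D$ complex roots in total. The open discs of radius $\delta$ about the $z_l$ are disjoint, so at least $7M/8$ of them contain no root. For each such $l$ and every $i$,
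$$|f_i(\theta,z_l)|\ge|g_i(\theta)|\,\delta^{\deg_zf_i}\ge\delta^{D+1}.$$
Thus $x_{il}$ has the sign of $f_i(\theta,z_l)$, and $|x_{il}|\ge\alpha$. Given such an $l$, the vector $\sigma$ agrees with all these signs with probability at least $1-I\tau=7/8$. When it does, (4.3) gives
$$\Phi(\sigma)=\operatorname{sign}(u-z_l)=\operatorname{sign}(u-z).$$
This event has total probability at least $3/4$, so $\operatorname{sign}(u-z)H\ge\frac12$. Hence
$$(u-z)^2\le2|u-z|\le4(u-z)H,$$
and the bracket in (4.1) is nonpositive.

In every case the bracket is at most $6|u-z|\le12$. If $|u-z|\le2M\delta$, it is therefore $O(\delta)$. If $\theta\notin\Omega$, we use (4.4). This proves property 2. ∎

*Proof of (i) and (ii).* Cover $\Theta$ by finitely many neighborhoods $B$ from Lemma 4.3, and let $C_1$ be a common constant for property 1. Put $j=\lceil2C_1L\rceil$. The degree condition of Lemma 4.2 holds provided that
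$$k\ge C_2L,\qquad n\ge C_2L\ \text{ in case (i)},\qquad n\ge C_2L^2\ \text{ in case (ii)}.\tag{4.5}$$

Consider a step at which $\eta\le\delta^j$. By (4.2),
$$\mathbb EW\le(\mathbb EW^j)^{1/j}\le e^{C_1L^2/j}\big((C\delta)^j+7j\delta^j\big)^{1/j}\le C\delta^{1/2}.$$
By property 3 and $V\le1$,
$$\mathbb E[V\mathbf 1_B]\le16\delta^{-1/4}\,\mathbb EW+C\delta^c\le C\delta^{c'}.$$
Summing over the cover and using (3.5) gives $e\le C\delta^{c'}$ at that step.

By (3.3), $\sum_l\eta_l^2\le5$. Such a step therefore occurs before step $m$ as soon as $m\ge5\delta^{-2j}$, which holds if $\log m\ge C_3L^2$. Since the errors are nonincreasing, we then have $e_m\le Ce^{-c'L}$.

Take the largest $L$ allowed by this condition and (4.5). If that $L$ is too small for Lemma 4.3, the claimed bound follows from $e_m\le5$ after enlarging $C$. ∎

*Proof of (iii).* By (F2), inequality (3.4) holds with an additional term $Ce^{-cn}$ for any fixed $\mathbf q$ that is affine in $(z,s)$ with analytic coefficients. Put $\xi=\eta+e^{-cn/2}$. Since $(Y-a_+)(Y-a_-)=0$ almost everywhere, the function
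$$\ell=S-(a_++a_-)Z+a_+a_-=V+(Z-a_+)(Z-a_-)$$
also equals $(a_++a_-)(Y-Z)-(Y^2-S)$. Testing with $\mathbf q=\ell\,(a_++a_-,-1)$ gives $\|\ell\|^2\le C\eta\|\ell\|+Ce^{-cn}$. Hence $\|\ell\|\le C\xi$.

Let $\hat Z$ be the point of $[a_-,a_+]$ nearest to $Z$. Since $V\ge0$, we have $|Z-\hat Z|\le|\ell|/\min_\Theta(a_+-a_-)$. We now use the sign argument of Chow [6], namely $(Y-\hat Z)g=|Y-\hat Z||g|$. Testing with $(g,0)$ gives $\mathbb E[|Y-\hat Z||g|]\le C\xi$. By (F1), for every $t>0$,
$$\mathbb E|Y-\hat Z|\le C(\xi/t+t).$$
Taking $t=\sqrt\xi$ and using (3.5), we obtain
$$e_m^2\le C_4(\eta_m+e^{-cn/2}).$$
As long as $e_m^2\ge2C_4e^{-cn/2}$, (3.3) gives $e_{m+1}\le e_m-c'e_m^4$, and hence $e_{m+1}^{-3}\ge e_m^{-3}+3c'$. The bound follows. ∎

*Proof of (iv).* Let $R=p_0/r$ be a competitor in the definition of $\rho_n$, normalized by $\max_\Theta r=1$. We have
$$(u-z)^2-2(u-z)(R-z)=(u-R)^2-(R-z)^2.$$
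Thus (4.1) holds with $g=1$, $p=2(p_0-zr)$ and $\epsilon=\|u-R\|_\infty^2$. Since $k\ge4n$, we may take $j=2n+1$. As $\eta_m\to0$, Lemma 4.2 gives $\limsup_m\mathbb E[rV_m^j]\le\epsilon^j$. By (F3),
$$\mathbb E\,r^{-1/(2n)}\le\int_0^\infty\min\{1,4d/x^2\}\,dx=4\sqrt d.$$
Hölder's inequality now gives
$$\limsup_m\mathbb EV_m\le\limsup_m\big(\mathbb E[rV_m^j]\big)^{1/j}\big(\mathbb E\,r^{-1/(2n)}\big)^{2n/j}\le4\sqrt d\,\epsilon.$$
Apply (3.5) and take the infimum over $R$. ∎

### 4.3 Sharpness in the degree

As a bound for all initial states, the exponential rate in (i) cannot be improved.

**Proposition 4.1.** *Let $\mu$ be uniform on $[-1,1]^2$. Let $u=1$ on the positive quadrant and $u=-1$ elsewhere. For all $n,k\ge1$, (3.2) has a fixed point with $\|u-Z\|^2\ge e^{-Cn}$.*

*Proof.* Sherstov [21] proved that a polynomial whose sign represents the conjunction of two majority functions on $N$ bits each has degree $\Omega(\log N)$. Hence, for some odd $N\le e^{Cn}$, no polynomial of degree at most $n$ has the strict sign of $u$ at all the cell centers of the uniform $(N+1)\times(N+1)$ grid.

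Gordan's alternative gives weights $\lambda_x\ge0$ on these centers, with maximum $1$, such that $\sum_x\lambda_xu(x)q(x)=0$ whenever $\deg q\le n$. Extend $\lambda$ to be constant on cells. The average of $q$ over a cell is a polynomial of degree at most $n$ in its center, so $\mathbb E[\lambda uq]=0$. By Lyapunov's convexity theorem, there is a set $E$ with $\mathbb E[\mathbf 1_Euq]=0$ for all these $q$, and with $\mu(E)=\mathbb E\lambda\ge(N+1)^{-2}$.

Put $\mathbf Z=(0,1)$ on $E$ and $\mathbf Z=\mathbf Y$ elsewhere. Then $\eta=0$ and $\|u-Z\|^2=\mu(E)$. ∎

## 5 Model problems

### 5.1 Step functions and the original iteration

Let $\theta$ be uniform on $[-1,1]$. Let $u$ take the successive values $y_0<\dots<y_K$, with jumps at $-1<\theta_1<\dots<\theta_K<1$. Write
$$J_i=y_i-y_{i-1},\qquad c_i=\tfrac12(y_{i-1}+y_i).$$
Let $\kappa$ be the largest ratio $J_i/J_{i\pm1}$, with $\kappa=1$ if $K=1$. Such models arise when a train of shocks between constant states is shifted by an uncertain amount. Put
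$$\Gamma(s)=\frac2\pi\,\mathrm{Si}(s)=\frac2\pi\int_0^s\frac{\sin x}x\,dx,\qquad G=\Gamma(\pi),\qquad\kappa_*=\frac1{G-1}=5.587\ldots$$

**Theorem 5.1.** *Let $X_m$ be the iterates (3.1), and let $E_m=\|u-X_m\|^2$.*

*(a) If $\kappa<\kappa_*$, then for each fixed $m\ge1$, $E_m=O(Q^{-m})$ as $Q\to\infty$.*

*(b) If $\kappa>\kappa_*$, then $c/Q\le E_m\le C/Q$ for all large $Q$ and all $m\ge1$. For a single observation of $u$ with datum outside $\{c_1,\dots,c_K\}$, the posterior built from $X_m$ also satisfies $D_{\rm KL}(\pi\|\tilde\pi)\ge c/Q$.*

*(c) If $K=1$, then as $Q\to\infty$, uniformly in $m\ge2$,*
$$\boxed{\frac{E_{m+1}}{E_m}=\frac{\mathrm{Si}(\pi)+o(1)}Q,}\qquad\max X_m=y_1+\frac{G-1}2J_1+o(1).$$

In (a) and (c) the proof shows that the iterates are bounded, so Lemma 2.1 transfers the upper bounds to the posterior. Part (c) also shows that the Gibbs overshoot keeps its height at every step. Convergence comes from the shrinking of the set on which it occurs.

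We use the Markov, Bernstein and Bernstein-Szegő inequalities [4]. The last says that if $\deg P\le Q$ and $P([a,b])=[a',b']$, then
$$|P'(x)|\sqrt{(b-x)(x-a)}\le Q\sqrt{(b'-P(x))(P(x)-a')}.\tag{5.1}$$

Given thresholds $a<t_1<\dots<t_K<b$, put $\bar y=\frac12(y_0+y_K)$ and
$$h(x)=\bar y+\sum_i\frac{J_i}2\operatorname{sign}(x-t_i),\qquad\tau_i=\big((b-t_i)(t_i-a)\big)^{-1/2}.$$
For a measure $\nu$ on $[a,b]$, let $P$ be the $L^2(\nu)$ projection of $h$ onto polynomials of degree at most $Q$. The property to be propagated through the iteration is that, as $Q\to\infty$,
$$\sup_{[a,b]}\Big|P(x)-\bar y-\sum_i\frac{J_i}2\Gamma\big(\tau_iQ(x-t_i)\big)\Big|\to0,\qquad\|h-P\|_\nu^2=O(1/Q).\tag{5.2}$$

For the first step, $\nu$ is Lebesgue measure on $[-1,1]$, and (5.2) is the classical Gibbs phenomenon for the Legendre polynomials $\mathcal L_l$. On compact subsets of $(-1,1)$ it follows from equiconvergence with Fourier series [22, §9.1]. The rest follows from Stieltjes' uniform bound $|\mathcal L_{l+1}-\mathcal L_{l-1}|\le Cl^{-1/2}$ [22, §7.33], which says that $\mathcal L_l$ has a primitive of size $O(l^{-3/2})$. This gives the $L^2$ estimate directly. Near the endpoints, use
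$$P(x)-h(x)=\frac{Q+1}2\int_{-1}^1\frac{h(y)-h(x)}{x-y}\big(\mathcal L_{Q+1}(x)\mathcal L_Q(y)-\mathcal L_Q(x)\mathcal L_{Q+1}(y)\big)\,dy.$$
The quotient has uniformly bounded variation in $y$, so integration by parts bounds the right side by $O(Q^{-1/2})$.

At later steps the measure depends on $Q$ and $m$, and it concentrates near the levels $y_i$. We need a class of such measures that is preserved by the iteration. Assume $\kappa<\kappa_*$, and fix $\gamma>0$ such that, for all relevant indices,
$$4\gamma<(G-1)J_i,\qquad4\gamma<J_{i\pm1}-(G-1)J_i.\tag{5.3}$$
Put $a_*=c_1-GJ_1/2$ and $b_*=c_K+GJ_K/2$.

**Definition 5.1.** A polynomial $X(\theta)$ with range $[a,b]$ is *$M$-admissible* if its law is $\lambda\nu$, with $\lambda>0$, and the following conditions hold.

* **(A1)** $u=h(X)$ almost everywhere, and $|t_i-c_i|$, $|a-a_*|$, $|b-b_*|$ are all at most $\gamma$.
* **(A2)** On each interval $[c_i-2\gamma,c_i+2\gamma]$, $\nu$ has a density $w$ whose logarithm is $M$-Lipschitz and bounded in absolute value by $M$. Moreover, $w(t_1)=1$.
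* **(A3)** $\int(h(x)-x)^2\,d\nu\le M$.
* **(A4)** $d\nu\ge M^{-1}\big((b-x)(x-a)\big)^{-1/2}dx$ on $[a,b]$.

No bound on the total mass of $\nu$ is assumed. The proof of the next lemma uses comparison and normal families, in the spirit of Lubinsky's work on universality [14, 15].

**Lemma 5.1.** *For fixed $M$, (5.2) holds uniformly over $M$-admissible variables, and*
$$Q\|h-P\|_\nu^2=\frac1\pi\sum_i\frac{J_i^2\,w(t_i)}{\tau_i}+o(1).\tag{5.4}$$

*Proof.* It suffices to treat an arbitrary sequence of admissible variables with $Q\to\infty$. Let $A$ denote the main term in (5.4), which is bounded. Write
$$x(\varphi)=\frac{a+b}2-\frac{b-a}2\cos\varphi,\qquad t_i=x(\varphi_i),\quad \varphi_i\in(0,\pi),$$
so that $x'(\varphi_i)=1/\tau_i$.

*Upper bound.* Fix a small $\epsilon>0$. Let $\chi$ be smooth and even, with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1+\epsilon,1-\epsilon]$. Put
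$$\Gamma_\chi(s)=\frac2\pi\int_0^1\chi(\xi)\frac{\sin s\xi}\xi\,d\xi.$$
Then $\|\Gamma_\chi-\Gamma\|_\infty\le C\epsilon$, and $\operatorname{sign}-\Gamma_\chi$ decays faster than any power. The Fourier transform of $\operatorname{sign}$ is $2/(i\xi)$, so Plancherel gives
$$\int(\operatorname{sign}-\Gamma_\chi)^2\,ds\le\frac4{\pi(1-\epsilon)}.$$

Multiply the $l$-th cosine coefficient of $h(x(\varphi))$ by $\chi(l/Q)$. This is convolution with a Schwartz kernel at scale $1/Q$. It gives a polynomial $\tilde P$ of degree at most $Q$ such that, on $[0,\pi]$,
$$\tilde P(x(\varphi))=\bar y+\sum_i\frac{J_i}2\Gamma_\chi\big(Q(\varphi-\varphi_i)\big)+O(Q^{-\infty}).\tag{5.5}$$
Here $O(Q^{-\infty})$ denotes a term smaller than every power of $1/Q$.

By (5.3) and (A1), each component of $\{x\in[a,b]:\min_i|x-t_i|\ge\gamma\}$ contains the level $y_l$ that $h$ takes there. Adding a polynomial of degree $K$ and size $O(Q^{-\infty})$, we arrange that $\tilde P(y_l)=y_l$ for all $l$. Markov's inequality on each component then gives
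$$|\tilde P(x)-h(x)|\le O(Q^{-\infty})\,|x-h(x)|.$$
By (A3), these components contribute negligibly to the error. Near the thresholds, (A2) and the substitution $s=Q(\varphi-\varphi_i)$ apply, and we obtain
$$Q\|h-\tilde P\|_\nu^2\le\frac A{1-\epsilon}+o(1).\tag{5.6}$$

*Comparison.* Expanding in Chebyshev polynomials and using (A4) gives $\|q\|_\infty^2\le MQ\|q\|_\nu^2$ whenever $\deg q\le Q$. By Pythagoras,
$$\|P-\tilde P\|_\infty^2\le MQ\big(\|h-\tilde P\|_\nu^2-\|h-P\|_\nu^2\big).\tag{5.7}$$
In particular, $P$ is uniformly bounded on $[a,b]$.

*Lower bound.* The functions
$$s\longmapsto\frac2{J_i}\big(P(x(\varphi_i+s/Q))-c_i\big)$$
are uniformly bounded on $\mathbb R$ and have spectrum in $[-1,1]$. By Bernstein's inequality, every subsequence has a further subsequence converging locally uniformly to a bounded function $F$ with spectrum in $[-1,1]$. For any such $F$,
$$\int(\operatorname{sign}-F)^2\,ds\ge\frac1{2\pi}\int_{|\xi|>1}\frac4{\xi^2}\,d\xi=\frac4\pi.$$
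Fatou's lemma and (A2) therefore give $Q\|h-P\|_\nu^2\ge A-o(1)$.

Together with (5.6) and (5.7), this shows that $\limsup\|P-\tilde P\|_\infty^2\le C\epsilon$. Letting $\epsilon\to0$ proves (5.4). It also proves (5.2), because $\Gamma(Q(\varphi-\varphi_i))-\Gamma(\tau_iQ(x(\varphi)-t_i))\to0$ uniformly on $[0,\pi]$. ∎

**Lemma 5.2.** *Assume $\kappa<\kappa_*$. Let $X$ be $M$-admissible, or let $X=\theta$, with $\lambda=\frac12$ and $w=1$. For large $Q$, the next iterate $X'=P(X)$ is $M'$-admissible, where $M'$ depends only on $M$ and $u$. Uniformly in $X$, its parameters satisfy*
$$(a',b',t_i')\to(a_*,b_*,c_i),\qquad\lambda'=(1+o(1))\frac{\pi\lambda}{J_1\tau_1Q}.\tag{5.8}$$
*If $K=1$, then $M'$ can be chosen independently of $M$, although the required size of $Q$ depends on $M$.*

*Proof.* Put $F_i(s)=P(t_i+s/(\tau_iQ))$. By (5.2) and Bernstein's inequality, $F_i\to c_i+\frac12J_i\Gamma$ in $C^2$ on compact sets. The function $\Gamma$ is odd and satisfies $\Gamma'>\frac12$ on $[-1,1]$. For $s\ge1$ we have $0.6<\Gamma(s)\le G$. The maximum is attained only at $\pi$, and $\Gamma(s)\to1$ as $s\to\infty$.

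If $t_l$ is the threshold nearest to $x$, then (5.2) gives
$$P(x)=c_l+\tfrac12J_l\,\Gamma\big(\tau_lQ(x-t_l)\big)+o(1).$$
By (5.3),
$$c_l+GJ_l/2<c_{l+1}-2\gamma,\qquad c_l-GJ_l/2>c_{l-1}+2\gamma.$$
Hence, for large $Q$, the polynomial $P$ takes values in $[c_i-2\gamma,c_i+2\gamma]$ only on the increasing branch $F_i|_{[-1,1]}$. It follows that $P(x)-P(t_i)$ has the sign of $x-t_i$ on all of $[a,b]$. This proves (A1), with $t_i'=P(t_i)$, and the first part of (5.8).

At a point $F_i(s)\in[c_i-2\gamma,c_i+2\gamma]$, the density of $X'$ is
$$\frac{\lambda\,w\big(t_i+s/(\tau_iQ)\big)}{\tau_iQ\,|F_i'(s)|}.\tag{5.9}$$
Define $\lambda'$ as its value for $i=1$ and $s=0$. The $C^2$ convergence gives the second part of (5.8) and (A2). The integral in (A3) for $X'$ equals $(\lambda/\lambda')\|h-P\|_\nu^2$, which is bounded by (5.2).

For large $Q$, the intervals $F_i([-4,4])$ overlap successively and contain both extreme values of $P$. They therefore cover $[a',b']$. On $[-4,4]$, (5.1) gives
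$$|F_i'|\le(1+o(1))\sqrt{(b'-F_i)(F_i-a')}.$$
Each preimage contributes (5.9) to the density of $X'$, so (A4) follows.

Suppose that $K=1$. Then $w(t_1)=1$, and $\tau_1$ cancels when (5.9) is divided by $\lambda'$. The factor $w(t_1+s/(\tau_1Q))$ has logarithmic derivative $O(M/Q)$ in $s$. For admissible $X$, (5.4) gives
$$\|u-X'\|^2=\big(J_1^3/\pi^2+o(1)\big)\lambda'.\tag{5.10}$$
Thus $M$ enters the new bounds (A2)–(A4) only through terms that tend to zero. ∎

*Proof of Theorem 5.1.* (a) Apply Lemma 5.2 $m$ times. We obtain $\lambda_m=O(Q^{-m})$, and (A3) gives $E_m=O(\lambda_m)$.

(c) Take for $M$ the constant $M'$ from the last assertion of Lemma 5.2. By induction, for all sufficiently large $Q$, every $X_m$ with $m\ge1$ is $M$-admissible. All the error terms are therefore uniform in $m$. By (5.8), the maximum of $X_m$ tends to $b_*$, and the associated $\tau_1$ tends to $2/(GJ_1)$. Hence
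$$\frac{\lambda_{m+1}}{\lambda_m}=\frac{\pi G/2+o(1)}Q.$$
Since $\pi G/2=\mathrm{Si}(\pi)$, (5.10) gives the ratio of errors.

(b) The upper bound follows from $E_m\le E_1=O(1/Q)$. For the lower bound, we may assume by symmetry that $(G-1)J_i>J_{i+1}$ for some $i$. Then $c_i+GJ_i/2>c_{i+1}$, so the overshoot of jump $i$ passes the midpoint of the next jump.

Fix a nondegenerate compact interval
$$I\subset\big(c_{i+1},\ \min\{y_{i+1},\,c_i+GJ_i/2\}\big).$$
By (5.2) for the Legendre expansion, $X_1$ covers $I$ just to the right of $\theta_i$, where $u=y_i$. It covers $I$ again just to the right of $\theta_{i+1}$, where $u=y_{i+1}$. In both places $|X_1'|\le CQ$. For every Borel function $\Phi$, therefore,
$$\|u-\Phi(X_1)\|^2\ge\frac cQ\int_I\big[(y_i-\Phi(x))^2+(y_{i+1}-\Phi(x))^2\big]\,dx\ge\frac{c\,|I|\,J_{i+1}^2}{2Q}.$$
Every $X_m$ has the form $\Phi(X_1)$, which proves the lower bound.

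The same argument applies to the square roots of the posterior densities. The exact one takes different constant values on $\{u=y_i\}$ and $\{u=y_{i+1}\}$, while the approximate one is a function of $X_1$. The squared Hellinger distance is thus at least $c/Q$, and so is $D_{\rm KL}$. ∎

Every staircase is semialgebraic. Theorem 4.1(i) therefore applies in particular to those on which the original iteration stalls.

### 5.2 Burgers equation and convex scalar laws

Consider the entropy solution of
$$\partial_tv+\partial_xf(v)=0,\qquad v(\cdot,0)=v_0(\cdot,\theta),$$
where $f$ is real analytic on $\mathbb R$ and $f''>0$. Let $U$ be an open neighborhood of $\Theta$. We call the data *piecewise analytic* if
$$v_0(y,\theta)=v_i(y,\theta)\quad\text{for }x_{i-1}(\theta)<y<x_i(\theta),\qquad i=1,\dots,I.$$
Here $x_0=-\infty$ and $x_I=+\infty$, the functions $x_1<\dots<x_{I-1}$ are analytic on $U$, and the $v_i$ are analytic on $\mathbb R\times U$ with $|v_i|\le1$.

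**Proposition 5.1.** *For such data, every $x$ and every $t>0$, the observable $u(\theta)=v(x-,t;\theta)$ belongs to $\mathcal A$. Hence Theorem 4.1(ii) and Corollary 4.1 apply, with no genericity assumption on the shocks.*

*Proof.* Put $y(z)=x-tf'(z)$. Let $V_0(\cdot,\theta)$ be the primitive of $v_0$ that equals $\int_0^yv_1$ for $y\le x_1(\theta)$. By the Lax-Oleinik formula [7, 13], $u(\theta)$ is the largest minimizer of
$$\mathcal E(\theta,z)=V_0(y(z),\theta)+t\big(zf'(z)-f(z)\big).$$
Where $x_{i-1}\le y(z)\le x_i$, this function agrees with an analytic function $\mathcal E_i$, and $\partial_z\mathcal E_i=tf''(z)\big(z-v_i(y(z),\theta)\big)$. All minimizers therefore lie in $[-1,1]$ and are zeros of
$$F(\theta,z)=\prod_{i=1}^I\big(z-v_i(y(z),\theta)\big)\prod_{i=1}^{I-1}\big(y(z)-x_i(\theta)\big).$$

Fix $\theta_0$. The function $F(\theta_0,\cdot)$ is not identically zero, because the $v_i$ are bounded and $y$ is strictly monotone. It thus has finitely many zeros in $[-1,1]$. At each of them, Weierstrass preparation [8] gives a monic polynomial $W_l(\theta,\cdot)$ with analytic coefficients. For $\theta$ near $\theta_0$, every minimizer is a real root of some $W_l$.

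By Weierstrass division, the functions $\mathcal E_i$ and $y(z)-x_i(\theta)$ agree at the roots of $W_l$ with polynomials in $z$ whose coefficients are analytic in $\theta$. Let $a(\theta)$ list the coefficients of all these polynomials and of the $W_l$.

Now $u(\theta)$ is obtained from $a(\theta)$ by finding the real roots, evaluating $\mathcal E$ at each one through the appropriate remainder, and selecting the largest root with the least value. By the Tarski-Seidenberg theorem [3], this is a semialgebraic function of $a(\theta)$. ∎

### 5.3 Euler system: Riemann problem

Consider the Riemann problem for a perfect gas with rational adiabatic exponent greater than one. Suppose that the two states and the interface position depend polynomially on $\theta\in\Theta$, with positive densities and pressures, and that no vacuum forms.

The solution at a given $(x,t)$ is determined by the Rankine-Hugoniot relations, the Riemann invariants and inequalities between wave speeds [23]. These involve only rational powers. By Tarski-Seidenberg, density, velocity and pressure are bounded semialgebraic functions of $\theta$. After rescaling, Theorem 4.1(i) applies, and the limiting posterior error for $k=n$ is $O(e^{-cn})$. For such a gas, this covers the uncertain-interface shock tube of [2] and also allows both states to be uncertain.

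## 6 Conclusions

With exact integration, iterated polynomial projections can recover spectral accuracy for discontinuous forward models. On monotone staircases in one uniform parameter, the outcome of the original i-gPC method is decided by whether a Gibbs overshoot crosses the midpoint of an adjacent jump. Keeping the parameter and a second moment removes this obstruction. The limiting error is then exponentially small in the degree for bounded semialgebraic models, and root-exponentially small for the scalar laws of Section 5.2.

Several questions remain. We have not treated quadrature error or the critical ratio $\kappa=\kappa_*$. Theorem 5.1(a) does not decide convergence as $m\to\infty$ at fixed $Q$ when there are several jumps. Finally, the bounds on the number of steps in Theorem 4.1 hold for every initial state, and we do not know how much they improve when the iteration starts from gPC.
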